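# A SHORT CONVERGENCE PROOF FOR TWO PRE-CONDITIONING ALGORITHMS FOR THE SPLIT EQUALITY PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Shi, Ling and Chen proved that two preconditioned line search algorithms converge weakly to a solution of a consistent split equality problem in real Hilbert spaces. The preconditioner is bounded, self-adjoint and uniformly positive definite. This note gives a short, self-contained proof of both theorems in the same setting. For their main theorem, on the optimal step size $\theta_n$, one polarization identity and the inequality $\theta_n^2\ge 2\theta_n-1$ replace the auxiliary estimates and the passage to the limit in the residual. For the other algorithm, the argument removes the limit inferior condition on the relaxation parameters and allows a line search constant four times as large.

2020 *Mathematics Subject Classification.* 47J25, 65J15, 90C25.

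*Key words and phrases.* Split equality problem, preconditioning, projection and contraction method, weak convergence.

## 1. Introduction

The aim of this note is to simplify the convergence analysis of two preconditioned methods for the split equality problem (SEP). Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed and convex, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. The SEP, posed by Moudafi [11], is to

$$\text{find } x\in C \text{ and } y\in Q \text{ with } Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [3].

Several step size rules for such problems avoid computing operator norms. Qu and Xiu [14] used a line search of the kind introduced by Khobotov [9]. López et al. [10] used a self-adaptive step of Polyak type [13]. Another rule comes from the projection and contraction methods of He [8] and Sun [15]; see also Cai, Gu and He [2]. Dong et al. [6] improved its step length for the split feasibility problem, and Dong and Jiang [5] studied methods of this kind for the SEP. Preconditioning was applied to split feasibility by Wang et al. [16].

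Guo, Shi, Ling and Chen [7] combined these techniques in two algorithms, recalled below. Their main theorem [7, Theorem 3.7] is the weak convergence of Algorithm 2, and [7, Theorem 3.3] treats Algorithm 1. The proof of the main theorem follows the usual route for projection and contraction methods. It bounds the numerator and denominator of the optimal step separately, shows that two auxiliary sequences tend to zero, and then recovers the residual of (1.1) along a subsequence.

Here we show directly that each iteration of either algorithm lowers the squared distance to every solution by at least a fixed multiple of the squared residual. Convergence then follows from Opial's argument [12]. No lemma of [7] and no convergence theorem is assumed. The individual tools are classical, and the contribution is the shorter route through them. Remark 3.6 says what is borrowed and which steps are eliminated.

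Sect. 2 collects the Hilbert space facts that are needed. Sect. 3 states the algorithms and proves their convergence. Sect. 4 tests two parameter ranges on an example, and Sect. 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space and let $G:H\to H$ be a bounded self-adjoint linear operator with

$$\lambda_{\min}(G):=\inf_{\|x\|=1}\langle x,Gx\rangle>0.$$

This is the setting of [7]; see (2.2) and Lemma 2.2(2) there. The inner product $\langle x,y\rangle_G=\langle x,Gy\rangle$ defines an equivalent norm $\|\cdot\|_G$, and hence the same weak convergence.

Let $S\subseteq H$ be nonempty, closed and convex, and let $P_S^G$ be the nearest point projection onto $S$ for $\|\cdot\|_G$. We use the following textbook facts [1]. The set $S$ is weakly closed, bounded linear operators are weakly continuous, bounded sequences have weakly convergent subsequences, and

$$\langle a-P_S^G a,\;x-P_S^G a\rangle_G\le 0\qquad (a\in H,\ x\in S). \tag{2.1}$$

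In any inner product space, $\|a-b\|^2\ge0$ gives

$$\|a\|^2-2\langle a,b\rangle\ge-\|b\|^2. \tag{2.2}$$

The next lemma is Opial's argument in the form that we need.

**Lemma 2.1.** *Let $U:H\to H_3$ be bounded and linear, with $\Omega:=S\cap\ker U\ne\emptyset$. Suppose that $u_1\in H$, that $u_n\in S$ for $n\ge2$, and that for some $c>0$,*

$$\|u_n-z\|_G^2-\|u_{n+1}-z\|_G^2\ge c\,\|Uu_n\|^2\qquad(z\in\Omega,\ n\ge1). \tag{2.3}$$

*Then $\sum_n\|Uu_n\|^2<\infty$, and $\{u_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Summing (2.3) gives the first claim. For each $z\in\Omega$, the sequence $\|u_n-z\|_G$ is nonincreasing, so it converges and $\{u_n\}$ is bounded. Every weak sequential cluster point lies in $S$, and also in $\ker U$ because $Uu_n\to0$. If $p,q$ are two such points, then

$$2\langle u_n,p-q\rangle_G=\|u_n-q\|_G^2-\|u_n-p\|_G^2+\|p\|_G^2-\|q\|_G^2$$

converges. Taking its limit along the two subsequences gives $\langle p,p-q\rangle_G=\langle q,p-q\rangle_G$, so $p=q$. A bounded sequence with a single weak sequential cluster point converges weakly to it. $\square$

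## 3. Main results and convergence analysis

Put $H=H_1\times H_2$, $S=C\times Q$ and $U(x,y)=Ax-By$. The solution set of (1.1) is $\Omega=S\cap\ker U$. As in [7], we assume throughout that $\Omega\neq\emptyset$ and that $G$ is as in Sect. 2.

Write $M=G^{-1}U^*U$ for the operator denoted by $DU^*U$ in [7]. Then

$$\langle Mx,y\rangle_G=\langle Ux,Uy\rangle\qquad(x,y\in H). \tag{3.1}$$

The auxiliary operator $D_1$ of [7] is not needed. For the analysis only, fix $L>0$ such that

$$\|U^*Ux\|\le L\|x\|\quad\text{and}\quad\|Mx\|_G\le L\|x\|_G\qquad(x\in H). \tag{3.2}$$

One inequality serves for both algorithms.

**Proposition 3.1.** *Let $u,y\in H$, $t\ge0$ and $w=P_S^G(u-tMy)$. Then, for every $z\in\Omega$,*

$$\|u-z\|_G^2-\|w-z\|_G^2\ge\|u-w\|_G^2+2t\langle Uy,Uw\rangle .$$

*Proof.* The left side equals $\|u-w\|_G^2+2\langle u-w,w-z\rangle_G$. By (2.1), (3.1) and $Uz=0$,

$$\langle u-w,w-z\rangle_G\ge t\langle My,w-z\rangle_G=t\langle Uy,Uw\rangle.\qquad\square$$

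We begin with the first algorithm of [7]. It is stated there for $\mu<\lambda_{\min}(G)/2$, and we allow a larger range.

**Algorithm 1** (line search followed by a self-adaptive step).

**Step 0.** Choose $u_1\in H$, $\sigma>0$, $\rho\in(0,1)$, $\mu\in(0,2\lambda_{\min}(G))$ and numbers $\beta_n\in(0,4)$.

**Step 1.** Set $v_n=P_S^G(u_n-\gamma_nMu_n)$, where $\gamma_n$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which

$$\gamma_n\|U^*U(u_n-v_n)\|\le\mu\|u_n-v_n\|. \tag{3.3}$$

**Step 2.** Set

$$u_{n+1}=P_S^G(v_n-\tau_nMv_n),\qquad \tau_n=\frac{\beta_n\|Uv_n\|^2}{2\|Mv_n\|_G^2}.$$

If $Mv_n=0$, the value of $\tau_n$ does not affect $u_{n+1}$, and we take $\tau_n=0$.

**Lemma 3.2.** *The line search terminates, and the accepted step is at least $\delta:=\min\{\sigma,\rho\mu/L\}$.*

*Proof.* By (3.2), every trial step not exceeding $\mu/L$ passes the test. The accepted step is either $\sigma$ or $\rho$ times a rejected step. $\square$

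The following theorem contains [7, Theorem 3.3], which also assumes $\liminf_n\beta_n(4-\beta_n)>0$.

**Theorem 3.3.** *Let $\Omega\ne\emptyset$ and let $G$ be as in Sect. 2. Every sequence $\{u_n\}$ produced by Algorithm 1 converges weakly to a solution of the SEP, and $\sum_n\|Uu_n\|^2<\infty$.*

*Proof.* Fix $n$ and $z\in\Omega$. Write $u,v,w$ for $u_n,v_n,u_{n+1}$, and put $e=u-v$ and $\kappa=\mu/\lambda_{\min}(G)<2$. The test (3.3) and the Cauchy–Schwarz inequality give

$$\gamma_n\|Ue\|^2\le\mu\|e\|^2\le\kappa\|e\|_G^2.$$

Apply Proposition 3.1 and then (2.2) to each of the two steps:

$$\begin{aligned}
\|u-z\|_G^2-\|v-z\|_G^2&\ge\gamma_n\big(\kappa^{-1}\|Ue\|^2-2\langle Uu,Ue\rangle+2\|Uu\|^2\big)\\
&\ge\gamma_n(2-\kappa)\|Uu\|^2,\\[4pt]
\|v-z\|_G^2-\|w-z\|_G^2&\ge\|v-w\|_G^2-2\tau_n\langle Mv,v-w\rangle_G+2\tau_n\|Uv\|^2\\
&\ge2\tau_n\|Uv\|^2-\tau_n^2\|Mv\|_G^2\\
&=\tau_n(2-\beta_n/2)\|Uv\|^2\ge0.
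\end{aligned}$$

Adding these gives (2.3) with $c=\delta(2-\kappa)$, and Lemma 2.1 applies. $\square$

We turn to the second algorithm, with exactly the parameter ranges of [7].

**Algorithm 2** (optimal step size).

**Step 0.** Choose $u_1\in H$, $\sigma>0$, $\rho,\mu\in(0,1)$ and $\gamma\in(0,2)$.

**Step 1.** Set $v_n=P_S^G(u_n-\alpha_nMu_n)$ and $e_n=u_n-v_n$, where $\alpha_n$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which

$$\alpha_n\|Me_n\|_G\le\mu\|e_n\|_G. \tag{3.4}$$

**Step 2.** Set $u_{n+1}=P_S^G(u_n-\gamma\alpha_n\theta_nMv_n)$, where $d_n=e_n-\alpha_nMe_n$ and $\theta_n$ is defined by

$$\theta_n\|d_n\|_G^2=\langle e_n,d_n\rangle_G+\alpha_n\|Uv_n\|^2. \tag{3.5}$$

**Remark 3.4.** Lemma 3.2 and its proof apply word for word to (3.4), so $\alpha_n\ge\delta$.

The case $d_n=0$, which [7] does not discuss, occurs only at a solution. Indeed, (3.4) then reads $\|e_n\|_G\le\mu\|e_n\|_G$, so $u_n=v_n\in S$. Proposition 3.1, applied to Step 1, then gives $Uu_n=0$. Thus (3.5) holds and $u_{n+1}=u_n$ for every value of $\theta_n$. We take $\theta_n=1$ in this case.

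We can now prove the main theorem, [7, Theorem 3.7].

**Theorem 3.5.** *Let $\Omega\ne\emptyset$ and let $G$ be as in Sect. 2. Every sequence $\{u_n\}$ produced by Algorithm 2 converges weakly to a solution of the SEP, and $\sum_n\|Uu_n\|^2<\infty$.*

*Proof.* Fix $n$ and $z\in\Omega$, drop the index $n$, and write $w=u_{n+1}$. The test (3.4) says that $\|e-d\|_G\le\mu\|e\|_G$. Hence, by (3.5) and polarization,

$$\begin{aligned}
(2\theta-1)\|d\|_G^2&=\|e\|_G^2-\|e-d\|_G^2+2\alpha\|Uv\|^2\\
&\ge(1-\mu^2)\|e\|_G^2+2\delta\|Uv\|^2\ \ge\ c_0\|Uu\|^2,
\end{aligned} \tag{3.6}$$

where $c_0=\min\{(1-\mu^2)/(2L),\,\delta\}$. The last step uses $\|Uu\|^2\le2\|Ue\|^2+2\|Uv\|^2$ and $\|Ue\|^2=\langle Me,e\rangle_G\le L\|e\|_G^2$. In particular, $\theta>0$.

Next apply (2.1) to $v=P_S^G(u-\alpha Mu)$ and the point $w\in S$. Since $u-\alpha Mu-v=d-\alpha Mv$, this gives

$$\alpha\langle Uv,Uw\rangle\ge\alpha\|Uv\|^2+\langle d,w-v\rangle_G=\theta\|d\|_G^2-\langle d,u-w\rangle_G .$$

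Insert this into Proposition 3.1 with $y=v$ and $t=\gamma\alpha\theta$. Using (2.2) and then $\theta^2\ge2\theta-1$, we obtain

$$\begin{aligned}
\|u-z\|_G^2-\|w-z\|_G^2&\ge\|u-w\|_G^2-2\gamma\theta\langle d,u-w\rangle_G+2\gamma\theta^2\|d\|_G^2\\
&\ge\gamma(2-\gamma)\,\theta^2\|d\|_G^2\\
&\ge\gamma(2-\gamma)(2\theta-1)\|d\|_G^2 .
\end{aligned} \tag{3.7}$$

By (3.6), condition (2.3) holds with $c=\gamma(2-\gamma)c_0$, and Lemma 2.1 applies. $\square$

**Remark 3.6** (relation to earlier proofs). The bound in the second line of (3.7) is the classical projection and contraction estimate [2, 6, 8], which is (3.24) in [7]. To pass from it to convergence, [7] proves:

1. the lower bound $\langle e_n,d_n\rangle_G\ge(1-\mu)\|e_n\|_G^2$;
2. the upper bound $\|d_n\|_G^2\le(1+\mu^2)\|e_n\|_G^2$, by monotonicity;
3. the uniform bound $\theta_n\ge(1-\mu)/(1+\mu^2)$, and from it $e_n\to0$;
4. a second upper bound on $\|d_n\|_G$, and from it $d_n\to0$;
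5. the limit $Uv_{n_k}\to0$, by a further use of the projection inequality;
6. an estimate intended to place the weak cluster points in $S$.

Here (3.6) replaces items 1–5, and item 6 is unnecessary because $u_n\in S$ for $n\ge2$. The related proof for general monotone variational inequalities in [4, Sect. 3.1] also uses items 1–3, followed by a lower bound on $\|d_n\|$ and a maximal monotonicity argument.

The shortcut has a simple explanation. The number $\theta$ maximizes $q(s)=(2\theta s-s^2)\|d\|_G^2$, so $q(\theta)\ge q(1)$. The value $q(1)$ involves no quotient, and the line search controls it directly.

The quadratic $q$ comes from the work of He and his coauthors [2, 8]. The polarization in (3.6), without the residual term, is a known way to bound the step from below; see [2] and [17, Lemma 3.2]. Here it bounds the decrease itself. The residual term in $\theta_n$, and its use in the descent estimate, should be credited to the work in [5, 6]. The step-by-step comparison above is made only with [4] and [7]. The two estimates in Theorem 3.3 are forms of the standard projected gradient and Polyak step estimates [10, 13].

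## 4. Numerical example

Experiments with preconditioning are reported in [7]. We add one example, computed exactly, which tests two of the parameter ranges.

Let $H_1=H_2=H_3=C=\mathbb R$, $Q=\{0\}$, $A=1$, $B=0$ and $G=I$, so that $\Omega=\{(0,0)\}$. Take $u_1=(1,0)$ and $\sigma=\mu$. Both line searches accept their first trial step, and $u_n=(x_n,0)$ for all $n$.

Algorithm 1 gives $x_{n+1}=(1-\beta_n/2)(1-\mu)x_n$. At the excluded value $\mu=2=2\lambda_{\min}(G)$, the choice $\beta_n=2/(n+1)^2$ yields

$$x_n=(-1)^{n-1}\,\frac{n+1}{2n},$$

which diverges. So Theorem 3.3, which allows arbitrary $\beta_n\in(0,4)$, does not extend to $\mu=2\lambda_{\min}(G)$.

Algorithm 2 gives $\theta_n=1/(\mu(1-\mu))$ whenever $x_n\ne0$, and $x_{n+1}=(1-\gamma)x_n$. This tends to the solution exactly when $0<\gamma<2$, the range in Theorem 3.5.

## 5. Conclusion

For a consistent split equality problem and a bounded, self-adjoint, uniformly positive definite preconditioner, both algorithms of [7] satisfy the descent inequality (2.3). Its proof uses only the projection inequality, the line search test and elementary inner product estimates. This gives the main theorem of [7] at full strength, and its companion theorem under weaker conditions on the parameters.
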